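# A Short Proof of Certified Robustness for Locally Biased Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate is most useful when it is easy to check. Anderson and Sojoudi (2022) certified a closed-form robust radius, in an arbitrary norm, for locally biased randomized smoothing of a binary classifier with Lipschitz gradient. Their argument linearizes the classifier, bounds the linearization error, and treats the nearest-neighbor oracle by a separate computation. We give a shorter proof that tracks only the norm of the gradient. No linearization is needed, and a single one-line estimate handles both the oracle and the classifier. The same proof yields a larger radius under a weaker hypothesis, and we show that this radius is tight in every norm.

**Keywords:** Certified robustness, locally biased smoothing, gradient norm

## 1. Introduction

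Learned classifiers can change their predictions under very small input perturbations (Szegedy et al., 2014), which is an obstacle to their use in safety-critical systems. One response is to equip each prediction with a *certified radius*, within which the prediction provably stays the same. Randomized smoothing obtains such radii by averaging a base classifier over input noise (Lecuyer et al., 2019; Cohen et al., 2019). If the noise depends on the input, then the certificate must also account for the change in the noise distribution caused by the attack (Súkeník et al., 2021).

Anderson and Sojoudi (2022) achieve this for a scheme that they call *locally biased randomized smoothing*. The scheme shifts the score of the base classifier toward the label of the nearest training point, by an amount proportional to the norm of the gradient. Their main result, recalled as Theorem 2 below, certifies the minimum of two radii. One radius keeps the nearest label fixed, and the other keeps the sign of the shifted score fixed. This paper derives both from the same inequality.

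### 1.1. Contributions

We prove Theorem 2 at full strength from the fundamental theorem of calculus and the basic properties of norms. The whole proof is in Section 3. The original proof is also elementary, so the gain lies in the steps that are removed: the linearization of the classifier, the bound on its remainder, and the separate estimate for the oracle. Section 4, which is not needed for Theorem 2, shows that the shorter argument proves more. It requires only the norm of the gradient to be Lipschitz, it includes linear classifiers without a limiting argument, and it gives a tight radius.

## 2. Locally Biased Smoothing: Review and Related Works

### 2.1. Preliminaries

Fix any norm $\|\cdot\|$ on $\mathbb{R}^d$. Its dual $\|v\|_*=\max\{v^\top u:\|u\|\le1\}$ satisfies $|v^\top\delta|\le\|v\|_*\|\delta\|$. Euclidean distance is written $\rho(x,z)=\|x-z\|_2$. The minimum of the empty set is $+\infty$.

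Let $g\colon\mathbb{R}^d\to\mathbb{R}$ be continuously differentiable, let $\alpha\ge0$, and let $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb{R}^d\times\{-1,1\}$ be training data. Write $i^*(z)$ for an index $j$ minimizing $\rho(z,x_j)$. As in Anderson and Sojoudi (2022), this index is assumed to be unique at the point $x$ being certified, so the denominators $\|x_i-x_j\|_*$ below are nonzero. At other points, ties may be broken arbitrarily.

### 2.2. Review of the Certificate

The smoothed score and the smoothed classifier are

$$g^\mu(z)=g(z)+\alpha y_{i^*(z)}\|\nabla g(z)\|_*,\qquad f^\mu(z)=\operatorname{sign}(g^\mu(z)).$$

The map $z\mapsto y_{i^*(z)}$ is the (approximate) *direction oracle*. The superscript $\mu$ refers to the smoothing measures that motivate this definition, and they play no further role. The following is Theorem 8 of Anderson and Sojoudi (2022), together with its hypothesis.

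**Assumption 1** *There is $L>0$ such that $\|\nabla g(z)-\nabla g(z')\|_*\le L\|z-z'\|$ for all $z,z'\in\mathbb{R}^d$.*

**Theorem 2 (Anderson and Sojoudi (2022))** *Under Assumption 1, let $x\in\mathbb{R}^d$ and $i=i^*(x)$, and put*

$$r^\mu_{\mathrm{bndry}}(x)=\frac{\sqrt{(\alpha L+\|\nabla g(x)\|_*)^2+4L|g^\mu(x)|}-(\alpha L+\|\nabla g(x)\|_*)}{2L},$$

$$r^\mu_{\mathrm{nghbr}}(x)=\min_{j\,:\,y_j\ne y_i}\frac{\rho(x,x_j)^2-\rho(x,x_i)^2}{2\|x_i-x_j\|_*}.$$

*If $\|\delta\|<\min\{r^\mu_{\mathrm{bndry}}(x),r^\mu_{\mathrm{nghbr}}(x)\}$, then $f^\mu(x+\delta)=f^\mu(x)$.*

### 2.3. The Original Proof and Related Works

The original proof first expands squared distances to show that the oracle does not change. It then takes a mean value point $x'$ and splits $g(x+\delta)-g(x)$ into the linear term $\nabla g(x)^\top\delta$ and the remainder $(\nabla g(x')-\nabla g(x))^\top\delta$. The linear term, the remainder, and the change in the bias are bounded one at a time, with two appeals to Assumption 1. We know of no other proof of Theorem 2 in the literature. The follow-up work Bai et al. (2023) removes the gradient-norm factor from the model, and so certifies a different classifier.

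Parts of the theorem have been studied on their own. The radius $r^\mu_{\mathrm{nghbr}}$ is the bisecting-hyperplane bound for nearest-neighbor classifiers (Wang et al., 2019; Voráček and Hein, 2022). For unsmoothed classifiers, i.e., $\alpha=0$, Singla and Feizi (2020) give certificates based on curvature. Entesari et al. (2024, Proposition 2.1) obtain one in closed form for $\ell_p$-norms, and it coincides with our radius (3) when $\alpha=0$ and $K=L$. Their derivation uses the quadratic Taylor bound, so a proof of Theorem 2 assembled from these works would again pass through a linearization and its remainder.

The closest argument to ours is that of Hein and Andriushchenko (2017), who bound the change in a score by integrating the dual norm of its gradient along a segment. We borrow this step. What we add is the observation that the bias in $g^\mu$ is a multiple of that same integrand. A Lipschitz bound on one scalar function therefore controls the entire smoothed score, and the oracle is covered by the case in which that function is constant.

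## 3. Certifying Robustness via the Slope

### 3.1. Preserving a Sign

**Definition 3** *The* slope *of a continuously differentiable $h\colon\mathbb{R}^d\to\mathbb{R}$ is the function $s(z)=\|\nabla h(z)\|_*$. For $K\ge0$, the slope is* $K$-Lipschitz *if $|s(z)-s(z')|\le K\|z-z'\|$ for all $z,z'\in\mathbb{R}^d$.*

**Lemma 4** *Let $h$ have $K$-Lipschitz slope $s$, let $c\in\mathbb{R}$, and put $H=h+cs$. If $t=\|\delta\|$ satisfies*

$$\tfrac12Kt^2+(s(x)+|c|K)\,t<|H(x)|,\tag{1}$$

*then $H(x+\delta)$ and $H(x)$ are nonzero and have the same sign.*

**Proof** For $\theta\in[0,1]$, the derivative of $\theta\mapsto h(x+\theta\delta)$ has absolute value at most $s(x+\theta\delta)\,t\le(s(x)+K\theta t)\,t$. Hence, by (1),

$$|H(x+\delta)-H(x)|\le\int_0^1(s(x)+K\theta t)\,t\,d\theta+|c|Kt<|H(x)|.\qquad\blacksquare$$

### 3.2. Deriving Both Radii

**Proof of Theorem 2** Let $t=\|\delta\|$.

*The oracle.* Suppose that $y_j\ne y_i$. The function $h=\rho(\cdot,x_j)^2-\rho(\cdot,x_i)^2$ has constant gradient $2(x_i-x_j)$, and $t<r^\mu_{\mathrm{nghbr}}(x)$ gives $2\|x_i-x_j\|_*\,t<h(x)$. Lemma 4 with $K=c=0$ yields $h(x+\delta)>0$, so $x_j$ is not a nearest neighbor of $x+\delta$. Thus $y_{i^*(x+\delta)}=y_i$.

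*The score.* It follows that $g^\mu$ equals $H=g+\alpha y_i\|\nabla g\|_*$ at both $x$ and $x+\delta$. The slope of $g$ is $L$-Lipschitz by Assumption 1 and the reverse triangle inequality. By the quadratic formula, $0\le t<r^\mu_{\mathrm{bndry}}(x)$ gives

$$Lt^2+(\|\nabla g(x)\|_*+\alpha L)\,t<|g^\mu(x)|.$$

This implies (1) for $h=g$, $K=L$, and $c=\alpha y_i$, so Lemma 4 yields $f^\mu(x+\delta)=f^\mu(x)$. ■

## 4. Extension to Classifiers with Lipschitz Slope

The proof uses Assumption 1 only once, to see that the slope of $g$ is Lipschitz. It also gives away the factor $\frac12$ in (1). It therefore proves the following stronger statement.

**Theorem 5** *Let $g$ have $K$-Lipschitz slope for some $K\ge0$, and let $x\in\mathbb{R}^d$. If $\|\delta\|<r^\mu_{\mathrm{nghbr}}(x)$ and*

$$\tfrac12K\|\delta\|^2+(\|\nabla g(x)\|_*+\alpha K)\|\delta\|<|g^\mu(x)|,\tag{2}$$

*then $f^\mu(x+\delta)=f^\mu(x)$.*

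**Proof** The oracle step of Section 3.2 uses only $\|\delta\|<r^\mu_{\mathrm{nghbr}}(x)$, so $y_{i^*(x+\delta)}=y_{i^*(x)}$. Apply Lemma 4 with $h=g$ and $c=\alpha y_{i^*(x)}$. ■

If $g(z)=a^\top z+b$ with $a\ne0$, then we may take $K=0$, and (2) reads $\|\delta\|<|g^\mu(x)|/\|a\|_*$. This recovers the linear certificate of Anderson and Sojoudi (2022, Theorem 6). For $K>0$, condition (2) reads $\|\delta\|<R_K(x)$, where

$$R_K(x)=\frac{\sqrt{(\alpha K+\|\nabla g(x)\|_*)^2+2K|g^\mu(x)|}-(\alpha K+\|\nabla g(x)\|_*)}{K}.\tag{3}$$

Under Assumption 1, comparing the two quadratics shows that $R_L(x)>r^\mu_{\mathrm{bndry}}(x)$ whenever $g^\mu(x)\ne0$.

One might expect to pay for ignoring the direction of the gradient. The next result shows that, even under Assumption 1, $R_L(x)$ cannot be replaced by a larger function of $\nabla g(x)$, $|g^\mu(x)|$, $L$, and $\alpha$.

**Proposition 6** *Fix the norm, the data, $x$, and $\alpha$. Let $a\in\mathbb{R}^d$ and $L,M>0$, and suppose that the positive solution $R$ of $\frac12LR^2+(\|a\|_*+\alpha L)R=M$ satisfies $R<r^\mu_{\mathrm{nghbr}}(x)$. Then there are a quadratic $g$ satisfying Assumption 1 with constant $L$ and a vector $u$ with $\|u\|=1$ such that $\nabla g(x)=a$, $|g^\mu(x)|=M$, and $f^\mu(x+tu)=-f^\mu(x)$ whenever $R<t<r^\mu_{\mathrm{nghbr}}(x)$.*

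**Proof** The construction is given in Appendix A. ■

## 5. Illustrative Example

The bound on $\nabla g(x')-\nabla g(x)$ that our proof omits can cost an arbitrarily large factor in the radius. Take the Euclidean norm on $\mathbb{R}^2$ and, for $k\ge1$, let

$$g(z_1,z_2)=z_1+k^{-5}\sin(k^3z_2).$$

The gradient is $(1,k^{-2}\cos(k^3z_2))$, so the smallest constant in Assumption 1 is $L=k$. The slope is $(1+k^{-4}\cos^2(k^3z_2))^{1/2}$. Its derivative in $z_2$ has absolute value at most $k^{-1}|\sin(k^3z_2)\cos(k^3z_2)|$, so we may take $K=1/(2k)$.

Let $\alpha=1$, and let the data consist of $(1,0)$ with label $1$ and $(-9,0)$ with label $-1$. At $x=(1,0)$ we have $r^\mu_{\mathrm{nghbr}}(x)=5$ and $g^\mu(x)=1+\sqrt{1+k^{-4}}<3$. As $k\to\infty$,

$$r^\mu_{\mathrm{bndry}}(x)\le\frac{|g^\mu(x)|}{\alpha L}<\frac3k\to0,\qquad\text{whereas}\qquad R_K(x)\to2.$$

Since $g^\mu(x-(t,0))=g^\mu(x)-t$ for $0\le t<5$, the true robust radius is at most $g^\mu(x)$, which also tends to $2$. Theorem 5 is therefore asymptotically exact on this family.

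## 6. Conclusions

The certificate for locally biased randomized smoothing follows from one estimate, applied to the bisectors of the data and to the base classifier. Since that estimate involves only the norm of the gradient, it also weakens the hypothesis and enlarges the radius. The radius is tight among certificates based on $\nabla g(x)$, $|g^\mu(x)|$, $L$, and $\alpha$. In the extremal example the prediction disagrees with the oracle, so Proposition 6 leaves room for certificates that also use whether the two agree.

## Appendix A. Proofs

**Proposition 6** *Fix the norm, the data, $x$, and $\alpha$. Let $a\in\mathbb{R}^d$ and $L,M>0$, and suppose that the positive solution $R$ of $\frac12LR^2+(\|a\|_*+\alpha L)R=M$ satisfies $R<r^\mu_{\mathrm{nghbr}}(x)$. Then there are a quadratic $g$ satisfying Assumption 1 with constant $L$ and a vector $u$ with $\|u\|=1$ such that $\nabla g(x)=a$, $|g^\mu(x)|=M$, and $f^\mu(x+tu)=-f^\mu(x)$ whenever $R<t<r^\mu_{\mathrm{nghbr}}(x)$.*

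**Proof** Put $y=y_{i^*(x)}$ and $G=\|a\|_*$. Choose $w$ with $\|w\|_*=1$ and $a=yGw$, and then choose $u$ with $\|u\|=1$ and $w^\top u=1$. With $\tau(z)=w^\top(z-x)$, define

$$g(z)=y\left(\tfrac12L\tau(z)^2+G\tau(z)-\alpha G-M\right).$$

Then $\nabla g(z)=y(G+L\tau(z))w$. Hence $\nabla g(x)=a$, and

$$\|\nabla g(z)-\nabla g(z')\|_*=L|w^\top(z-z')|\le L\|z-z'\|.$$

Let $0\le t<r^\mu_{\mathrm{nghbr}}(x)$. The oracle step of Section 3.2 gives $y_{i^*(x+tu)}=y$. Since $\tau(x+tu)=t$, we obtain

$$g^\mu(x+tu)=y\left(\tfrac12Lt^2+(G+\alpha L)t-M\right).$$

The factor in parentheses equals $-M$ at $t=0$ and is positive for $t>R$. ■

## References

Brendon G. Anderson and Somayeh Sojoudi. Certified robustness via locally biased randomized smoothing. In *Learning for Dynamics and Control Conference*, PMLR 168, pages 207–220, 2022. Theorem numbers refer to the version with an appendix, titled *Certified Adversarial Robustness via Locally Biased Randomized Smoothing*.

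Yatong Bai, Brendon G. Anderson, Aerin Kim, and Somayeh Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *arXiv preprint arXiv:2301.12554*, 2023.

Jeremy Cohen, Elan Rosenfeld, and Zico Kolter. Certified adversarial robustness via randomized smoothing. In *International Conference on Machine Learning*, pages 1310–1320, 2019.

Taha Entesari, Sina Sharifi, and Mahyar Fazlyab. Compositional curvature bounds for deep neural networks. In *International Conference on Machine Learning*, 2024. arXiv:2406.05119.

Matthias Hein and Maksym Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1705.08475.

Mathias Lecuyer, Vaggelis Atlidakis, Roxana Geambasu, Daniel Hsu, and Suman Jana. Certified robustness to adversarial examples with differential privacy. In *IEEE Symposium on Security and Privacy*, pages 656–672, 2019.

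Sahil Singla and Soheil Feizi. Second-order provable defenses against adversarial attacks. In *International Conference on Machine Learning*, 2020. arXiv:2006.00731.

Peter Súkeník, Aleksei Kuvshinov, and Stephan Günnemann. Intriguing properties of input-dependent randomized smoothing. *arXiv preprint arXiv:2110.05365*, 2021.

Christian Szegedy, Wojciech Zaremba, Ilya Sutskever, Joan Bruna, Dumitru Erhan, Ian Goodfellow, and Rob Fergus. Intriguing properties of neural networks. In *International Conference on Learning Representations*, 2014.

Václav Voráček and Matthias Hein. Provably adversarially robust nearest prototype classifiers. In *International Conference on Machine Learning*, 2022. arXiv:2207.07208.

Lu Wang, Xuanqing Liu, Jinfeng Yi, Zhi-Hua Zhou, and Cho-Jui Hsieh. Evaluating the robustness of nearest neighbor classifiers: A primal-dual perspective. *arXiv preprint arXiv:1906.03972*, 2019.
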